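# Short proofs for the optional Pólya tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong and Ma showed that an optional Pólya tree prior yields an optional Pólya tree posterior with explicit parameters. We prove this by cancelling one factor of the likelihood at an arbitrary region. The argument applies directly to infinite trees with random splitting, and needs no recursion or induction to identify the posterior parameters. We also give short proofs of the accompanying theorems on absolute continuity, large support and weak consistency. These three follow from pointwise lower bounds on the random density. In particular, consistency is obtained without Schwartz's theorem.

## 1. Introduction

Ferguson [4] asked that a nonparametric prior have large support and a tractable posterior. For density estimation its draws must also be absolutely continuous. Pólya trees [5] can meet all three demands, but they obtain the last by letting their Beta parameters grow quickly with depth [8]. Wong and Ma [15] avoided this restriction by letting each region decide at random whether to be divided, and how. They called the result an optional Pólya tree.

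Their main theorem, Theorem 3 of [15], says that this family is conjugate and gives the updated parameters. It rests on their Theorem 1, which constructs the random density. Their Theorems 2 and 4 give large support and weak consistency. We prove all four, with the same numbering, using only standard measure theory.

For conjugacy, Wong and Ma derive a recursion for marginal likelihoods, read from it the posterior law of the decision at the root, and treat the other regions by analogy. Two further things are needed: the joint law of all the decisions, and convergence of the construction with the updated parameters. Convergence does not follow from applying Theorem 1 to those parameters (see Example 3). Here a single identity, (3.2), gives the law of every decision conditional on all earlier ones. Convergence is inherited from the prior, and the recursion comes out as a corollary.

Section 2 treats the prior. We define its density as an increasing limit, which removes the auxiliary unstopped tree and the setwise limits used in [15]. We then show that this density exceeds almost all of any given histogram with positive probability, which gives large support at once. Section 3 proves conjugacy. It then deduces consistency from the histogram bound and the Cauchy–Schwarz inequality, in place of a Kullback–Leibler approximation followed by Schwartz's theorem [12]. Section 4 compares our hypotheses with the original ones.

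Several ideas below come from earlier work. Optional stopping for Pólya trees is due to Hutter [6], and the recursion goes back to context-tree weighting [14]. The geometric decay of the unstopped mass and the Dirichlet integral in (3.4) are in [15]. Later conjugacy results include Castillo and Randrianarisoa [2, Proposition 2.7], who solve a system of equations from the leaves upward, and Papageorgiou and Kontoyiannis [11, Proposition 3.2], who use induction over trees; see also [10]. These concern trees of bounded depth with one way to split each node. Our factorization of the likelihood is the inside–outside device of stochastic grammars [1]. Taking square roots to prove consistency follows Walker [13] and Choi and Ramamoorthi [3], and (3.7) is an elementary bound of the kind studied in general by Kleijn and Zhao [7].

## 2. The optional Pólya tree prior

Let $(\Omega,\mu)$ be a finite set with counting measure, or a bounded rectangle in $\mathbb R^p$ with Lebesgue measure. The set $\Omega$ is the *region* of level $0$. Each region $A$ of level $k$ comes with finitely many partitions
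$$A=A^j_1\cup\dots\cup A^j_{K^j},\qquad j=1,\dots,M,$$
into Borel sets of positive measure, which are regions of level $k+1$. The numbers $M$ and $K^j$ may depend on $A$. A region that cannot be divided is given the trivial partition with one part. We distinguish regions obtained by different sequences of divisions, so the regions form a countable tree. Write $u_A=\mathbf 1_A/\mu(A)$.

**Example 1.** In a rectangle, let the $j$th partition of a region bisect its $j$th side. In the table $\{1,2\}^p$, let a region be divided by the value of any coordinate that is not yet fixed.

Each region has a stopping probability $\rho(A)$, positive selection probabilities $\lambda_j(A)$ with sum $1$, and vectors $\boldsymbol\alpha^j(A)\in(0,\infty)^{K^j}$. (A partition with $\lambda_j=0$ is never used and can be deleted.)

The construction starts by *reaching* $\Omega$ with mass $m(\Omega)=1$. Each reached region $A$ makes a *decision* $\xi_A$ as follows.

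- With probability $\rho(A)$, it stops.
- Otherwise it draws $j$ from $\boldsymbol\lambda(A)$ and then $\boldsymbol\theta$ from the Dirichlet law $\operatorname{Dir}(\boldsymbol\alpha^j(A))$. We put $\xi_A=(j,\boldsymbol\theta)$, and each $A^j_i$ is reached with mass $m(A)\theta_i$.

Let $\mathcal F_k$ be generated by the decisions at levels less than $k$. For $A$ of level $k$, we allow $\rho(A)$ to be $\mathcal F_k$-measurable, and the decisions at level $k$ are independent given $\mathcal F_k$. The stopping rule is *independent* if every $\rho(A)$ is a constant.

After $k$ steps we have the probability measure $Q^{(k)}$ with density
$$q_k=s_k+\sum_{\substack{A\text{ reached}\\ \text{at level }k}}m(A)u_A,\qquad\text{where}\quad s_k=\sum_{\substack{A\text{ stopped}\\ \text{at a level}<k}}m(A)u_A .$$
The stopped regions are disjoint, and $s_k$ increases at every point to
$$q=\sum_{A\text{ stopped}}m(A)u_A. \tag{2.1}$$

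**Theorem 1.** *Suppose that, for some $\delta>0$, almost surely $\rho(A)\ge\delta$ at every reached region. Then almost surely $q$ is a probability density and $\|q_k-q\|_1\to0$. Thus $Q^{(k)}$ converges in total variation to the absolutely continuous measure $Q=q\,d\mu$.*

**Definition.** Whenever $Q^{(k)}$ converges almost surely in total variation, the law of its limit is the *optional Pólya tree* with parameters $\rho,\boldsymbol\lambda,\boldsymbol\alpha$.

*Proof of Theorem 1.* Let $r_k=1-\int s_k\,d\mu$, the total mass of the regions reached at level $k$. Each of them passes on its mass with conditional probability at most $1-\delta$, so $E(r_{k+1}\mid\mathcal F_k)\le(1-\delta)r_k$. The decreasing sequence $r_k$ therefore tends to $0$ almost surely, and monotone convergence gives $\int q\,d\mu=1$. Both $q_k-s_k$ and $q-s_k$ are nonnegative with integral $r_k$. Hence $\|q_k-q\|_1\le2r_k\to0$. $\square$

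A *finite recursive partition* is obtained from $\Omega$ by finitely many of the allowed divisions. A *histogram* is a probability density that is constant on the cells of such a partition. For support and consistency we need the condition

> **(H)** The histograms are $L_1$-dense in the set of probability densities.

This holds if there are finite recursive partitions of arbitrarily small mesh, as in Example 1. Indeed, uniformly continuous densities are dense, and their cell averages converge to them uniformly. For finite $\Omega$, small mesh means a partition into single points. Section 4 explains how (H) relates to the assumptions of [15].

**Theorem 2.** *Suppose that, for some $\delta>0$, almost surely $\delta\le\rho(A)\le1-\delta$ at every reached region. Then for every histogram $h$ and every $c\in(0,1)$,*
$$P(q\ge ch\text{ on }\Omega)>0. \tag{2.2}$$
*Under (H), it follows that $P(\|q-f\|_1<\tau)>0$ for every density $f$ and every $\tau>0$.*

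*Proof.* Let $H=h\,d\mu$. Choose $d\ge1$ so that all cells of the partition defining $h$ have level at most $d$, and put $b=c^{1/d}$. Require the construction to make the divisions of this partition, to stop at its cells, and at each division to draw
$$\theta_i\ge b\,H(A^j_i)/H(A)\quad\text{for all }i,$$
where $0/0=0$. These lower bounds sum to less than $1$, so the Dirichlet law meets them with positive probability.

There are finitely many requirements. Given that the earlier ones were met, each has conditional probability bounded below by a positive constant. So all are met with positive probability. In that event every cell $A$ has $m(A)\ge b^dH(A)=cH(A)$, which proves (2.2).

If $q\ge ch$, then $\|q-h\|_1=2\int(h-q)^+d\mu\le2(1-c)$. For the last assertion, take $\|h-f\|_1<\tau/2$ and $1-c<\tau/4$. $\square$

## 3. Bayesian inference under the prior

Assume now that the stopping rule is independent, with $\rho\ge\delta>0$. We may then draw the decisions $\xi_A$ in advance and independently for all regions, whether reached or not. Let $P$ be their joint law. Let $q_A$ be the function (2.1) obtained by starting the construction at $A$ with mass $1$. In particular, $q_\Omega=q$.

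Given the decisions, let $\mathbf x=(x_1,\dots,x_n)$ be an independent sample from $Q$, and let $n(A)$ count the observations in $A$. Put
$$L_A=\prod_{l:\,x_l\in A}q_A(x_l),\qquad \Phi(A)=E\,L_A,\qquad \Phi_0(A)=\mu(A)^{-n(A)},$$
where $E$ is expectation under $P$ with $\mathbf x$ held fixed.

We have $\Phi(A)\ge\rho(A)\Phi_0(A)>0$. Tonelli's theorem gives $\int\Phi(A)\,d\mu^n\le(1+\mu(\Omega))^n$. So all the $\Phi(A)$ are finite for $\mu^n$-almost every sample, and we fix such a sample. By Bayes' formula, the posterior law of the decisions is
$$dP_{\mathbf x}=\frac{L_\Omega}{\Phi(\Omega)}\,dP. \tag{3.1}$$

Fix a region $A$. Call the decisions at $A$ and its descendants *inside*, and all others *outside*. The outside decisions determine whether $A$ is reached. If it is, then $q=m(A)q_A$ on $A$, and so
$$L_\Omega=W L_A,\qquad W=m(A)^{n(A)}\prod_{l:\,x_l\notin A}q(x_l).$$
Here $W$ depends only on outside decisions, and $L_A$ only on inside decisions.

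Let $G$ be an event, determined by outside decisions, on which $A$ is reached. For any measurable set $B$ of decisions at $A$, independence under $P$ gives
$$P_{\mathbf x}(G,\ \xi_A\in B)=\frac{E(W;G)}{\Phi(\Omega)}\,E(L_A;\ \xi_A\in B).$$
Comparing this with the case in which $B$ is the whole decision space eliminates the first factor:
$$P_{\mathbf x}(G,\ \xi_A\in B)=P_{\mathbf x}(G)\,\nu_A(B),\qquad \nu_A(B)=\frac{E(L_A;\ \xi_A\in B)}{\Phi(A)}. \tag{3.2}$$

List the regions level by level. Every decision listed before $\xi_A$ is an outside decision for $A$. Thus (3.2) says that, under the posterior, *each reached region $A$ draws its decision from $\nu_A$, whatever the earlier decisions were.* By the chain rule, this determines the joint law of the decisions at reached regions, and hence the law of the sequence $(Q^{(k)})$.

It remains to evaluate $\nu_A$. If $A$ stops, then $L_A=\Phi_0(A)$, so
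$$\Phi(A)\,\nu_A(\text{stop})=\rho(A)\Phi_0(A). \tag{3.3}$$
If $\xi_A=(j,\boldsymbol\theta)$, then $L_A=\prod_i\theta_i^{n(A^j_i)}L_{A^j_i}$. Under $P$, the variables $L_{A^j_i}$ are independent of one another and of $\xi_A$. Write $\mathbf n^j=(n(A^j_i))_i$ and $D(\mathbf t)=\prod_i\Gamma(t_i)/\Gamma(\sum_it_i)$. Multiplying the Dirichlet density by $\prod_i\theta_i^{n(A^j_i)}$, we get
$$\Phi(A)\,\nu_A(j,d\boldsymbol\theta)=(1-\rho(A))\,\gamma_j(A)\operatorname{Dir}(\boldsymbol\alpha^j+\mathbf n^j)(d\boldsymbol\theta), \tag{3.4}$$
where
$$\gamma_j(A)=\lambda_j(A)\,\frac{D(\boldsymbol\alpha^j+\mathbf n^j)}{D(\boldsymbol\alpha^j)}\prod_{i=1}^{K^j}\Phi(A^j_i).$$
So $\nu_A$ is a decision law of the form used in Section 2.

Finally, $Q^{(k)}\to Q$ in total variation $P$-almost surely. By (3.1), the same holds $P_{\mathbf x}$-almost surely. This proves the main theorem.

**Theorem 3.** *Let $Q$ have an optional Pólya tree prior with an independent stopping rule satisfying $\inf_A\rho(A)>0$. For almost every sample $\mathbf x$, the posterior $\pi(\cdot\mid\mathbf x)$ of $Q$ is an optional Pólya tree with the following parameters at each region $A$.*

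1. *The stopping probability is $\rho(A\mid\mathbf x)=\rho(A)\Phi_0(A)/\Phi(A)$.*
2. *The selection probabilities are proportional to $\gamma_j(A)$, $j=1,\dots,M$.*
3. *The Dirichlet parameter for the $j$th partition is $\boldsymbol\alpha^j+\mathbf n^j$.*

If the partitions and prior parameters depend on a region only as a set, then so do the posterior parameters. Since $\nu_A$ has total mass $1$, (3.3) and (3.4) also give the recursion of [15]:
$$\Phi(A)=\rho(A)\Phi_0(A)+(1-\rho(A))\sum_{j=1}^M\gamma_j(A). \tag{3.5}$$

The next two examples are not needed for any proof. The first recovers the terminal values that make (3.5) a finite computation. The second shows why we did not apply Theorem 1 to the posterior parameters.

**Example 2.** Suppose $\alpha^j_i(A)$ is proportional to $\mu(A^j_i)$ for each $A$ and $j$. Start the construction at $A$. Given that a region $A'$ is reached and stops, its expected mass is $\mu(A')/\mu(A)$. A fixed point $x\in A$ lies in a stopped region almost surely, so $E\,q_A(x)=1/\mu(A)$. Hence $\Phi(A)=\Phi_0(A)$ whenever $n(A)\le1$.

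For the rectangle of Example 1, the recursion therefore terminates provided no two observations agree in any coordinate. For the table, it ends at the latest at single cells, where $\Phi=1$.

**Example 3.** Bisect $[0,1)$ repeatedly, with $\rho=1/4$ and $\boldsymbol\alpha=(3,1)$, and take one observation $x$. For $A\ni x$, put $\varphi(A)=\mu(A)\Phi(A)\ge1/4$. If $x$ lies in the left half $A_1$, then (3.5) reads $\varphi(A)=\frac14+\frac98\varphi(A_1)$. So if the path to $x$ turns left $\ell$ times in succession from $A$, then $\rho(A\mid x)\le(8/9)^\ell$. Almost every $x$ has arbitrarily long runs of zeros in its binary expansion, and for such $x$ we have $\inf_A\rho(A\mid x)=0$.

We turn to consistency. A basic weak neighborhood of $Q_0$ is defined by finitely many inequalities $|\int g\,dQ-\int g\,dQ_0|<\varepsilon$, with $g$ bounded and continuous.

**Theorem 4.** *Assume (H), and let the stopping rule be independent with $\delta\le\rho\le1-\delta$ for some $\delta>0$. Let $x_1,x_2,\dots$ be independent draws from $Q_0$, whose density $f$ is bounded, or merely square integrable. Then almost surely*
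$$\pi(U\mid x_1,\dots,x_n)\to1\quad\text{for every weak neighborhood }U\text{ of }Q_0 .$$

*Proof.* The weak topology is metrizable, so countably many basic neighborhoods suffice. It is therefore enough to show that $\pi(C\mid\mathbf x)\to0$ almost surely for each set
$$C=\Big\{Q:\int v\,dQ\ge0\Big\},\qquad v=g-\int g\,dQ_0-\varepsilon,$$
where $g$ is bounded and continuous and $\varepsilon>0$.

Put $w=1-sv$. As $s\downarrow0$, we have $\int(f/w)\,d\mu=1-s\varepsilon+O(s^2)$. So we can fix $s>0$ and $t\in(0,1)$ with
$$w\ge\tfrac12,\qquad \int\frac fw\,d\mu<1-t,\qquad \int w\,dQ\le1\quad\text{for all }Q\in C. \tag{3.6}$$
By (H), there are histograms $h_i\to f$ almost everywhere. Dominated convergence gives
$$\int\frac{f^2\,d\mu}{w\,((1-t)h_i+tu_\Omega)}\longrightarrow\int\frac{f^2\,d\mu}{w\,((1-t)f+tu_\Omega)}\le\frac1{1-t}\int\frac fw\,d\mu<1 .$$
Hence some positive histogram $h$ has $a:=\int f^2/(wh)\,d\mu<1$. Fix $c\in(a,1)$. By (2.2), $\kappa:=P(q\ge ch)>0$.

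For a function $\phi$ on $\Omega$, write $\phi(\mathbf x)=\prod_l\phi(x_l)$. Then $\pi(C\mid\mathbf x)=N(\mathbf x)/\Phi(\Omega)$, where $N(\mathbf x)=E(q(\mathbf x);\,Q\in C)$. By the definition of $\kappa$ and by (3.6),
$$\Phi(\Omega)\ge\kappa c^nh(\mathbf x),\qquad \int w(\mathbf x)N(\mathbf x)\,d\mu^n=E\Big[\Big(\int w\,dQ\Big)^n;\,Q\in C\Big]\le1 .$$
The Cauchy–Schwarz inequality now gives
$$\int\sqrt{\pi(C\mid\mathbf x)}\,f(\mathbf x)\,d\mu^n
\le\frac1{\sqrt{\kappa c^n}}\int\sqrt{\frac{f(\mathbf x)^2}{w(\mathbf x)h(\mathbf x)}}\,\sqrt{w(\mathbf x)N(\mathbf x)}\,d\mu^n
\le\frac{(a/c)^{n/2}}{\sqrt\kappa}. \tag{3.7}$$
The right side is summable in $n$. So $\sum_n\sqrt{\pi(C\mid x_1,\dots,x_n)}$ is almost surely finite, and its terms tend to $0$. $\square$

## 4. Concluding remarks

The statements above need fewer assumptions on the parameters than those of [15]. Theorems 1 and 3 use only a lower bound on $\rho$. No theorem needs uniform bounds on the selection probabilities or the Dirichlet means. As in [15], the stopping rule in Theorems 1 and 2 may depend on earlier decisions, and the depth of the tree is unbounded throughout.

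Theorems 1 and 3 hold for every partition scheme. For Theorems 2 and 4, the standing assumption in [15] is that each open set is an increasing limit of finite disjoint unions of regions. The proofs there, however, use recursive partitions of arbitrarily small mesh. Ma and Wong later stated this condition explicitly for a related prior [9, Theorem 3], and it implies (H).

The Appendix shows that both theorems can fail under the assumption on open sets alone. In fact, (H) is necessary for full $L_1$ support, because $q$ is the limit of the histograms $q_k$. Thus Theorem 2 covers every partition scheme for which its conclusion is true.

## Appendix

Let $\Omega=[0,1)^2$, with coordinates $(y,z)$. Allow two divisions of $\Omega$, at $y=1/3$ or at $y=2/3$. Each gives a wide piece and a narrow strip. Divide the wide piece and each of its descendants into four congruent half-open rectangles by bisecting both sides. Bisect the narrow strip and its descendants in $y$ only.

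At each level $k\ge2$, the descendants of the two wide pieces together form a grid on $\Omega$. These grids are nested and their mesh tends to $0$. So every open set is an increasing limit of finite disjoint unions of regions.

Nevertheless, every $q$ is a function of $y$ alone on one of the two narrow strips. For $f=2\cdot\mathbf 1_{\{z<1/2\}}$, this forces $\|q-f\|_1\ge1/3$, so the prior does not have full support.

Consistency fails too. Take $g_i(y,z)=\psi_i(y)(1-2z)$ for $i=1,2$, where $\psi_i\ge0$ is continuous, is not identically zero, and vanishes off the $i$th strip. Then $\int g_if\,d\mu>0$ for both $i$, while every draw $Q$ has $\int g_i\,dQ=0$ for at least one $i$. So some weak neighborhood of $f\,d\mu$ has prior probability zero, and hence posterior probability zero.

## References

Statement numbers in [2], [9] and [11] refer to the arXiv versions.

[1] Baker, J. K. (1979). Trainable grammars for speech recognition. *J. Acoust. Soc. Amer.* **65** S132.

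[2] Castillo, I. and Randrianarisoa, T. (2022). Optional Pólya trees: Posterior rates and uncertainty quantification. *Electron. J. Stat.* **16** 6267–6312. arXiv:2110.05265.

[3] Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections* **3** 170–186.

[4] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[5] Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2** 615–629.

[6] Hutter, M. (2009). Exact non-parametric Bayesian inference on infinite trees. arXiv:0903.5342.

[7] Kleijn, B. J. K. and Zhao, Y. Y. (2013). Criteria for posterior consistency. arXiv:1308.1263.

[8] Kraft, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1** 385–388.

[9] Ma, L. and Wong, W. H. (2011). Coupling optional Pólya trees and the two sample problem. *J. Amer. Statist. Assoc.* **106** 1553–1565. arXiv:1011.1253.

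[10] Nakahara, Y., Saito, S., Kamatsuka, A. and Matsushima, T. (2021). Probability distribution on full rooted trees. arXiv:2109.12825.

[11] Papageorgiou, I. and Kontoyiannis, I. (2024). Posterior representations for Bayesian context trees: Sampling, estimation and convergence. *Bayesian Anal.* **19** 501–529. arXiv:2202.02239.

[12] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

[13] Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

[14] Willems, F. M. J., Shtarkov, Y. M. and Tjalkens, T. J. (1995). The context-tree weighting method: Basic properties. *IEEE Trans. Inform. Theory* **41** 653–664.

[15] Wong, W. H. and Ma, L. (2010). Optional Pólya tree and Bayesian inference. *Ann. Statist.* **38** 1433–1459. arXiv:1010.0490.
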